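# PRODUCTS OF CONSTRAINTS VS. SUMS OF SQUARES FOR 0-1 PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We compare, on 0-1 linear programs, the LP relaxations obtained by multiplying constraints with one another and the semidefinite (SDP) relaxations of Lasserre. We construct programs with $n$ variables and $O(n)$ constraints for which products of two constraints give the optimal value 1, while the SDP relaxations give 0 up to order $\Omega(n)$. One constraint has $O(n)$-bit coefficients. If products of three constraints are allowed, all coefficients can be taken in $\{0,\pm1\}$. The construction extends to SDP relaxations that contain all products of any fixed number of constraints. It yields an exponential separation between Positivstellensatz proofs and sum-of-squares proofs.

**1. Introduction.** There are two standard ways to build convex relaxations of a polynomial program. The first multiplies the constraints together and linearizes the products, as in the reformulation-linearization technique of Sherali and Adams (1990) and Sherali and Tuncbilek (1992). It produces linear programs. The second, due to Lasserre (2001a), multiplies each constraint by squares and produces semidefinite programs.

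Lasserre (2002) compared the two and argued that the SDP relaxations appear to be superior in principle. The evidence seemed firmest for 0-1 programs, where the SDP hierarchy refines those of Sherali and Adams and of Lovász and Schrijver (1991); see Laurent (2003).

However, Laurent's theorem concerns LP relaxations in which a constraint is multiplied only by the bound factors $x_j$ and $1-x_j$. The LP hierarchy of Lasserre (2002) also multiplies general constraints with one another. Lasserre (2013) points out that the Sherali–Adams hierarchy omits these products, although they might tighten it. Lovász and Schrijver also define such an operator, $N(K,K)$, before turning to the weaker one that is now standard.

We ask how many levels of the SDP hierarchy are needed to make up for these products. Consider

$$\mathbb P:\qquad p^*:=\min\{g_0(x)\mid g_k(x)\ge0,\ k=1,\dots,m;\ x\in\{0,1\}^n\},\tag{1.1}$$

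where all the $g_k$ are affine. Let $\rho_\delta$ be the value of the LP relaxation built from products of at most $\delta$ constraints. Let $\mathbb Q_i$ be the SDP relaxation of order $i$. We prove the following.

(a) There are programs with $O(n)$ constraints for which $\rho_2=p^*=1$, while $\inf\mathbb Q_i=0$ for all $i\le cn$, where $c>0$ is a constant. One constraint has $O(n)$-bit coefficients, and the others have coefficients in $\{0,\pm1\}$. With $\rho_3$ in place of $\rho_2$, no exceptional constraint is needed. The order $cn$ is best possible up to the constant, because $\mathbb Q_{n+1}$ is always exact (Lasserre 2001b).

(b) Fix $w$, and strengthen $\mathbb Q_i$ by multiplying every product of at most $w$ constraints by squares. Then (a) still holds, with $\rho_{w+1}$ and $\rho_{w+2}$ in place of $\rho_2$ and $\rho_3$, and with constants depending on $w$ (Theorem 4.1). Thus one more factor can be worth a linear number of SDP levels.

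(c) A polynomial gap persists when no large number occurs, even in the LP certificate. We give an explicit infeasible system, with a $\{0,\pm1\}$ constraint matrix, that is refuted by adding products of at most two constraints with unit weights. Its SDP relaxations remain feasible up to order $\Omega((n/\log n)^{1/7})$ (Theorem 3.1).

In the language of proof complexity, (b) shows that the Positivstellensatz proofs of Grigoriev and Vorobjov (2001) can be exponentially shorter than sum-of-squares proofs. It also shows that product width, in the sense of Atserias and Hakoniemi (2019), defines a strict hierarchy (Corollary 4.5). We know of no earlier superpolynomial separation of this kind.

For real variables, the difference between allowing products (Schmüdgen 1991) and forbidding them (Putinar 1993) is classical. Jacobi and Prestel (2001) give compact sets on which products cannot be dispensed with. Baldi and Slot (2024) prove degree lower bounds for approximate Putinar representations of a product of two constraints on the square. These results do not transfer directly to 0-1 programs, where a fixed number of variables is handled exactly at a fixed order.

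For 0-1 programs, linear lower bounds on the order are known, for example from Grigoriev (2001a, b), Schoenebeck (2008) and Kurpisz et al. (2017). Here the instances must in addition be easy for the LP hierarchy. We combine the sign obstruction behind the examples of Jacobi and Prestel with a construction of Sherstov (2013). The main new tool is Proposition 4.4. It simulates $N$ real variables by $O(N)$ binary variables, up to degree $\Omega(N)$, with moments that depend polynomially on the simulated values.

**2. The two hierarchies.** The list $g_1,\dots,g_m$ always contains the *bound factors* $x_j$ and $1-x_j$. An equation is written as two inequalities. We put $g^\alpha=g_1^{\alpha_1}\cdots g_m^{\alpha_m}$, and write $f\equiv h$ if $f=h$ on $\{0,1\}^n$.

A *moment functional of degree $r$* is a linear functional $L$ on the polynomials of degree at most $r$ such that $L(1)=1$, and $L(f)=0$ whenever $f\equiv0$.

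**2.1. SDP relaxations.** For $i,w\ge1$, the relaxation $\mathbb Q_i^w$ minimizes $L(g_0)$ over the moment functionals of degree $2i$ that satisfy

$$L(q^2g^\alpha)\ge0\qquad\text{whenever }|\alpha|\le w,\quad 2\deg q+|\alpha|\le2i.\tag{2.1}$$

Lasserre's relaxation is $\mathbb Q_i=\mathbb Q_i^1$. We recall the usual duality.

LEMMA 2.1. *If $\mathbb Q_i^w$ is infeasible, then there are sums of squares $\sigma_\alpha$ such that*

$$-1\equiv\sum_{|\alpha|\le w}\sigma_\alpha g^\alpha,\qquad \deg\sigma_\alpha+|\alpha|\le2i.\tag{2.2}$$

PROOF. The right-hand sides of (2.2) form a convex cone in the space of functions of degree at most $2i$ on $\{0,1\}^n$. If $p,q$ are monomials of degree at most $i$, then

$$2\pm2pq\equiv(p\pm q)^2+(1-p)^2+(1-q)^2.$$

So 1 is an interior point of the cone. If the cone does not contain $-1$, some nonzero linear functional is nonnegative on it. This functional is positive at 1, and after normalization it is feasible for $\mathbb Q_i^w$. □

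**2.2. LP relaxations.** The relaxation $\mathbb P_\delta$ minimizes $L(g_0)$ over the moment functionals of degree $\delta$ that satisfy

$$L(g^\alpha)\ge0,\qquad|\alpha|\le\delta.\tag{2.3}$$

Its value is $\rho_\delta$. Let $\mathcal C_\delta$ be the cone of polynomials that agree on $\{0,1\}^n$ with a nonnegative combination of the products in (2.3). If $-1\in\mathcal C_\delta$, then $\mathbb P_\delta$ is infeasible.

By the next lemma, it suffices to study infeasible systems of inequalities.

LEMMA 2.2. *Let $\delta\ge2$. Suppose that, for the system $g_1,\dots,g_m\ge0$, the relaxation $\mathbb P_\delta$ is infeasible and $\mathbb Q_i^w$ is feasible. Introduce a binary variable $x_0$, and minimize $1-x_0$ subject to the bounds and to*

$$\hat g_k(x_0,x):=g_k(x)-g_k(0)+g_k(0)x_0\ge0,\qquad k=1,\dots,m.$$

*For this program, $\rho_\delta=p^*=1$ and $\inf\mathbb Q_i^w=0$.*

PROOF. Substituting $x_0=1$ turns a feasible solution of the original SDP relaxation into one of value 0. No smaller value is possible, since $1-x_0$ is a bound factor. The origin is feasible, so $\rho_\delta\le p^*\le1$.

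Let $L$ be feasible for the new LP relaxation, and let $p$ be a monomial in $x$ of degree at most $\delta-2$. The constraints include $x_0-x_j\ge0$, and

$$p\,(1-x_0)(x_0-x_j)\equiv-p\,(1-x_0)x_j.$$

Hence $L(p(1-x_0)x_j)=0$. That is, $L(x^\beta x_0)=L(x^\beta)$ for $1\le|\beta|<\delta$.

Define $L'(1)=L(x_0)$, and $L'(x^\beta)=L(x^\beta)$ for $\beta\ne0$. Then $L'(g^\alpha)=L(\hat g^\alpha)\ge0$ for $1\le|\alpha|\le\delta$. If $L(x_0)>0$, then $L'/L(x_0)$ is feasible for the original LP relaxation, which is impossible. Thus $L(x_0)=0$ and $\rho_\delta=1$. □

**3. An explicit system.** Take $T$ disjoint copies of the complete bipartite graph $K_{R,R}$. We ask for a vertex set that meets both sides of each copy, and whose size exceeds its number of induced edges by more than $T$. For $1\le j\le T$ and $1\le a,b\le R$, the constraints are the bounds and

$$\sum_ax_{ja}\ge1,\qquad\sum_by_{jb}\ge1,\qquad z_{jab}\ge x_{ja}+y_{jb}-1,\tag{3.1}$$

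$$g:=\sum_{j,a}x_{ja}+\sum_{j,b}y_{jb}-\sum_{j,a,b}z_{jab}-T-1\ge0.\tag{3.2}$$

There are $n=T(R^2+2R)$ variables. Write $X_j=\sum_ax_{ja}-1$ and $Y_j=\sum_by_{jb}-1$.

**3.1. LP relaxations.** For binary variables we have $z-xy\equiv z(1-x)+x(z-x-y+1)$. Therefore

$$-1\equiv g+\sum_jX_jY_j+\sum_{j,a,b}\Big[z_{jab}(1-x_{ja})+x_{ja}(z_{jab}-x_{ja}-y_{jb}+1)\Big].\tag{3.3}$$

So $\mathbb P_2$ is infeasible, and every weight in the certificate equals 1.

**3.2. SDP relaxations.** For this system, the SDP relaxations are satisfied by the moments of an actual probability measure.

THEOREM 3.1. *Let $C$ be a sufficiently large absolute constant. For a sufficiently large integer $D$, put $R=40D^2+2$ and $T=\lceil CD^3\log D\rceil$. There is a probability measure $\mu$ on $\{0,1\}^n$ such that*

$$\int\sigma g_k\,d\mu\ge0$$

*for every constraint $g_k$ of the system and every polynomial $\sigma$ of degree at most $D$ that is nonnegative on $\{0,1\}^n$. In particular, $\mathbb Q_i$ is feasible for $2i\le D$, and $D=\Omega((n/\log n)^{1/7})$.*

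PROOF. We begin with interpolation at quadratically spaced nodes, a device familiar from lower bounds for the OR function (Špalek 2008). Let $\zeta_l=1+40l^2$ for $0\le l\le D$. Lagrange's formula gives $q(-1)=\sum_l\lambda_lq(\zeta_l)$ whenever $\deg q\le D$, where

$$\lambda_0=\prod_{j=1}^D\Big(1+\frac1{20j^2}\Big)\le\frac{11}{10},\qquad
|\lambda_l|\le\frac{\lambda_0}{20l^2}\cdot\frac{2\,(D!)^2}{(D+l)!\,(D-l)!}\le\frac1{9l^2}\quad(l\ge1).$$

Put $\omega_0=11/10$ and $\omega_l=1/(9l^2)$ for $l\ge1$. Define a measure on pairs $(X,Y)$ by assigning

- mass 1 to each of $(-1,1)$ and $(1,-1)$,
- mass $\omega_0$ to $(1,1)$, and
- mass $\omega_l/\zeta_l$ to each of $(\zeta_l,1)$ and $(1,\zeta_l)$, for $1\le l\le D$.

The total mass is less than 4, and the integral of $XY$ is at most $-2+11/10+\pi^2/27<-1/2$. After normalization to a probability measure, we get

$$\mathbb E[XY]\le-1/8.\tag{3.4}$$

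Suppose that $\tau(X,Y)$ has degree at most $D$ in each variable and is nonnegative on the support. Then $\tau(-1,1)\le\sum_l\omega_l\tau(\zeta_l,1)$, and $(-1,1)$ is the only atom with $X<0$. By symmetry, we obtain both

$$\mathbb E[X\tau]\ge0\quad\text{and}\quad\mathbb E[Y\tau]\ge0.\tag{3.5}$$

To define $\mu$, draw $T$ independent pairs $(X_j,Y_j)$. Given these, draw the vectors $x_j$ and $y_j$ independently and uniformly among those with $X_j+1$ and $Y_j+1$ ones. Finally, set $z_{jab}=x_{ja}y_{jb}$. The bounds and the last constraints in (3.1) hold almost surely.

Let $\tau$ be the conditional mean of $\sigma$ given all the pairs. The mean of a product of $r$ distinct coordinates of a uniform vector with $s$ ones is $\binom sr/\binom Rr$. Hence $\tau$ is a polynomial of degree at most $D$ in each $X_j$ and each $Y_j$; this is the symmetrization of Minsky and Papert (1969). Since $\tau$ is nonnegative on the support, (3.5) handles the constraints $X_j\ge0$ and $Y_j\ge0$.

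It remains to treat $g$, which equals $-1-\sum_jX_jY_j$ almost surely. The variable $W=XY$ lies in $[-1,R]$, and $\mathbb EW^2\le R\,\mathbb E(W+2)\le2R$. With $s=1/(32R)$, (3.4) gives

$$\mathbb Ee^{sW}\le1-s/8+2Rs^2=1-s/16.$$

Consequently $\Pr(g<1)\le2e^{-T/(512R)}$.

The function $\tau$ is a sum of functions that each depend on at most $D$ pairs. Let $p_0=\Omega(D^{-4})$ be the smallest probability of an atom. Choose an orthonormal basis, containing 1, for the functions of one pair. At each atom, the squares of its members sum to at most $1/p_0$. Expanding $\tau$ in the product basis and applying the Cauchy–Schwarz inequality, we get

$$\|\tau\|_\infty^2\le(1+T/p_0)^D\,\mathbb E\tau^2\le(1+T/p_0)^D\,\|\tau\|_\infty\,\mathbb E\tau.$$

Since $g\ge-1-TR$, it follows that

$$\int\sigma g\,d\mu\ge\Big(1-2(TR+2)(1+T/p_0)^De^{-T/(512R)}\Big)\mathbb E\tau.$$

The factor in parentheses is positive for our choice of $T$. □

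REMARK 3.2. (i) Theorem 3.1 applies to every hierarchy that multiplies one constraint at a time by a nonnegative polynomial of bounded degree, however the nonnegativity is certified.

(ii) Some growth in the LP certificate is necessary for a separation. Scale the constraints so that $g_k\le1$ on the cube, and suppose that $-1\equiv\sum_{|\alpha|\le\delta}c_\alpha g^\alpha$ with $c_\alpha\ge0$ and $\sum c_\alpha=\Lambda$. Apply Putinar's theorem to $t_1\cdots t_\delta+1/(2\Lambda)$ on $[0,1]^\delta$, and substitute constraints, or 1, for the $t_j$. This shows that $\mathbb Q_i$ is infeasible at an order depending only on $\delta$ and $\Lambda$. In (3.3), $\Lambda$ is polynomial in $n$.

**4. Programs that require linear order.** We now come to the main result. Implied constants in this section may depend on $w$.

THEOREM 4.1. *For each $w\ge1$ there is $c_w>0$ with the following property. For every sufficiently large $n$ there are two 0-1 linear programs, each with $n$ variables and $O(n)$ constraints, such that*

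$$p^*=1,\qquad\inf\mathbb Q_i^w=0\quad\text{for }1\le i\le c_wn.$$

(a) *For the first, $\rho_{w+1}=1$. Its coefficients lie in $\{0,\pm1\}$, except in one constraint, whose coefficients are $O(n)$-bit integers.*

(b) *For the second, $\rho_{w+2}=1$. All its coefficients, including the constant terms, lie in $\{0,\pm1\}$.*

We prepare three tools in §§4.1–4.3, build the programs in §4.4, and analyze their relaxations in §§4.5–4.6. Throughout, $d$ is a large integer,

$$\Gamma:=\{\pm2,\pm4,\dots,\pm2^d\},$$

and $\mathbf e(x):=\exp(2\pi\sqrt{-1}\,x)$.

**4.1. A system in real variables.** Let $t_1,\dots,t_{2w}$ be variables, and put

$$t_0=1,\qquad t_{2w+1}=-1,\qquad\ell_j(t)=t_jt_{j+1}\quad(0\le j\le2w).$$

The $2w+1$ inequalities $\ell_j\ge1$ are inconsistent, as their signs show. Products of $w$ of them cannot detect this at low degree. The root counting in the proof follows Newman (1964).

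LEMMA 4.2. *There is a constant $C_w\ge1$ with the following property. Let $D\ge1$ and $d\ge C_wD$. For each $J\subseteq\{0,\dots,2w\}$ with $|J|\le w$, let $\tau_J$ be a polynomial of degree at most $D$ that is nonnegative on $\Gamma^{2w}$. Then*

$$F(t):=\sum_J\tau_J(t)\prod_{j\in J}(\ell_j(t)-1)$$

*is nonnegative at some point of $\Gamma^{2w}$.*

PROOF. There are $4^w$ sets $J$. Fix $0<\epsilon\le1$ such that $2\cdot4^w(e^{3w\epsilon}-1)\le1$.

Let $q$ be a univariate polynomial of degree at most $D$. Call $t\in\{2,4,\dots,2^d\}$ *good for $q$* if

$$t\ge2/\epsilon\qquad\text{and}\qquad e^{-\epsilon}|q(t)|\le|q(-t)|\le e^\epsilon|q(t)|.$$

We claim that at most $14D/\epsilon$ values are not good. At most $2/\epsilon$ values violate the first condition. For the second, we may assume $q\neq0$. For each complex root $z$, put $r_z(t)=\min(|z|/t,\,t/|z|)$, with $r_0(t)=0$. Two geometric series give $\sum_tr_z(t)\le4$. So $\sum_zr_z(t)\le\epsilon/3$ for all but $12D/\epsilon$ values of $t$, roots being counted with multiplicity. For these $t$,

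$$\Big|\log\Big|\frac{q(-t)}{q(t)}\Big|\Big|\le\sum_z\log\frac{1+r_z(t)}{1-r_z(t)}\le3\sum_zr_z(t)\le\epsilon.$$

This proves the claim.

Choose $t^*$ uniformly in $\{2,4,\dots,2^d\}^{2w}$. Fix a set $J$, an index $a$, and signs for the other coordinates of $t^*$. These choices turn $\tau_J$ into a polynomial in $t_a$ alone, for which $t_a^*$ fails to be good with probability at most $14D/(\epsilon d)$. There are $w16^w$ such choices. So if $C_w>14w16^w/\epsilon$, some $t^*$ is good for all of them.

For $s\in\{\pm1\}^{2w}$, write $st^*=(s_at_a^*)_a$, and put

$$\chi_J(s)=\prod_{j\in J}\ell_j(s),\qquad A_J=\tau_J(t^*)\prod_{j\in J}|\ell_j(t^*)|\ge0.$$

Changing one sign at a time shows that $\tau_J(st^*)$ is within a factor $e^{2w\epsilon}$ of $\tau_J(t^*)$. Also, $(\ell_j-1)/\ell_j$ lies in $[e^{-\epsilon},e^\epsilon]$ at $st^*$. Let $J^*$ maximize $A_J$. Then

$$\Big|F(st^*)-\sum_JA_J\chi_J(s)\Big|\le4^w(e^{3w\epsilon}-1)A_{J^*}\le A_{J^*}/2.\tag{4.1}$$

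The functions $\chi_J$ are orthonormal for the uniform measure on $\{\pm1\}^{2w}$. Indeed, if $J\ne J'$, then $J\triangle J'$ is a nonempty proper subset of $\{0,\dots,2w\}$. For some $a$ it contains exactly one of $a-1$ and $a$, so $\chi_J\chi_{J'}$ is odd in $s_a$. Hence (4.1) gives

$$\mathbb E_s\big[(1+\chi_{J^*}(s))F(st^*)\big]\ge A_\varnothing+A_{J^*}-A_{J^*}\ge0.$$

The weight $1+\chi_{J^*}$ is nonnegative and has positive mean, so $F(st^*)\ge0$ for some $s$. □

**4.2. A linear form with exponential range.** A *chain* is a list of integers $c_1=1,c_2,\dots,c_\lambda$ in which each term after the first is the sum or difference of two earlier terms, not necessarily distinct.

Part (i) of the next lemma, and the method of its proof, are due to Sherstov (2013). We choose the weights differently in order to obtain (ii).

LEMMA 4.3. *For large $d$ there are an integer $\nu$ with $d\le\nu=O(d)$, a linear form $Y$ on $\{0,1\}^\nu$, and probability measures $\mu_t$ supported on $\{Y=t\}$ for $t\in\Gamma$, such that:*

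(i) *If $\deg p\le d$, then $t\mapsto\int p\,d\mu_t$ agrees on $\Gamma$ with a polynomial of degree at most $\deg p$.*

(ii) *The coefficients of $Y$ occur in a chain of length $O(d)$ whose terms have absolute value at most $2^{d+2}$.*

PROOF. Fix $\beta>0$ so small that, for large $d$, at most $2^{d/2}$ binary strings of length $3d$ have fewer than $\beta d$ changes between consecutive digits.

Distinct fractions in $(0,1)$ with denominators below $2^{d+1}$ differ by more than $2^{-3d}$, so their first $3d$ binary digits differ. There are more than $2^{d/2}$ primes between $2^d$ and $2^{d+1}$. Hence one of these primes, $M$, has the following property: for every $0<l<M$, the first $3d$ digits of $l/M$ contain at least $\beta d$ changes. For each such $l$, the fractional part of $2^jl/M$ then lies in $[1/4,3/4]$ for at least $\beta d$ indices $0\le j<3d$.

Let $\xi_1,\dots,\xi_h\in\{1,\dots,M-1\}$ list the residues of $2^j$ modulo $M$ for $0\le j<3d$, each repeated $C$ times. Thus $h=3Cd$. For $v$ uniform in $\{0,1\}^h$, put

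$$\chi_S(v)=(-1)^{\sum_{a\in S}v_a},\qquad f_t(v)=\sum_{l=0}^{M-1}\mathbf e\big(l(\xi\cdot v-t)/M\big).$$

The function $f_t$ equals $M$ if $M$ divides $\xi\cdot v-t$, and 0 otherwise.

If $l\ne0$ and $|S|\le2d$, the contribution of the $l$th term to $\mathbb E[f_t\chi_S]$ has modulus at most

$$\prod_{a\notin S}|\cos(\pi l\xi_a/M)|\le2^{d-C\beta d/2}.$$

For a large constant $C$, it follows that

$$\sum_{|S|\le2d}\big|\mathbb E[(f_t-1)\chi_S]\big|\le2^{d+1}(3eC/2)^{2d}\,2^{d-C\beta d/2}\le1/3.$$

So the matrix $G=(\mathbb E[f_t\chi_S\chi_{S'}])_{|S|,|S'|\le d}$ is within $1/3$ of the identity in the $\ell^1$ operator norm. Let $\varphi$ be the column of $G^{-1}$ indexed by $\varnothing$. It is within $1/2$ in $\ell^1$ of the corresponding unit vector, so $\sum_S\varphi_S\chi_S\ge1/2$ everywhere. Therefore $f_t\sum_S\varphi_S\chi_S$ is a probability density, and its moments of degree at most $d$ are those of the uniform measure.

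Draw $v$ from this density. Since $|t|<M$, the integer $\kappa=(\xi\cdot v-t)/M$ lies in $\{0,\dots,h\}$. Draw $v'\in\{0,1\}^h$ uniformly among the vectors with $\kappa$ ones. Let $\mu_t$ be the law of $(v,v')$, and put

$$\nu=2h,\qquad Y(v,v')=\xi\cdot v-M\sum_av'_a.$$

Then $Y=t$ on the support of $\mu_t$.

By symmetrization, averaging $p$ over $v'$ gives a polynomial in $(v,\kappa)$, hence in $(v,t)$, of degree at most $\deg p$. The relevant moments of $v$ do not depend on $t$, so (i) follows.

For (ii), build $M$ from its binary expansion, and obtain $-M$ as $0-M$. Each residue of $2^{j+1}$ comes from that of $2^j$ by doubling and, if necessary, subtracting $M$. □

**4.3. Simulating real variables.** Grigoriev (2001a) showed that, for sums of squares of degree $\Omega(N)$, a sum of $N$ binary variables can behave like one real variable. Using this for each of $N$ real variables would cost $N^2$ binary variables. The next result does it with $O(N)$.

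PROPOSITION 4.4. *There is an absolute constant $C_0\ge5$ such that, for every large $N$, some linear map $\Theta:\mathbb R^{160N}\to\mathbb R^N$ with coefficients in $\{0,\pm1\}$ has the following property. For each $\theta^0\in[-1/5,1/5]^N$ there are moment functionals $\mathcal E_\theta$ of degree $\lfloor N/C_0\rfloor$ on $\{0,1\}^{160N}$, defined for $\|\theta-\theta^0\|_\infty\le C_0^{-N}$, which satisfy the following within that degree:*

(i) $\mathcal E_\theta(q^2)\ge0$.

(ii) $\mathcal E_\theta(p\,\Theta_j)=\theta_j\,\mathcal E_\theta(p)$ *for all $j$.*

(iii) *$\mathcal E_\theta(p)$ is a polynomial in $\theta$ of degree at most $13\deg p$.*

PROOF. The binary variables will be the carries in a sparse system of linear equations modulo 1. Steps 2 and 3 adapt the construction of Grigoriev (2001b) and Schoenebeck (2008) to the group $\mathbb R/\mathbb Z$.

*Step 1: Two matrices.* We first find a $16N\times N$ matrix $A$ of nonnegative integers, with row sums 5, that has an expansion property. For a set $J$ of rows, let $\partial J$ be the set of columns whose entries in the rows of $J$ sum to exactly 1. We require, for an absolute constant $0<\gamma\le1/5$,

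$$|\partial J|\ge2|J|\qquad\text{whenever }|J|\le\gamma N.\tag{4.2}$$

Let each row draw five columns independently and uniformly. Consider the $5j$ draws of $j$ given rows. The probability that more than $3j/2$ of them repeat an earlier draw is at most $2^{5j}(5j/N)^{3j/2}$. If this does not happen, at least $2j$ columns are drawn exactly once. There are at most $(16eN/j)^j$ sets of $j$ rows. So (4.2) fails with probability at most $\sum_{1\le j\le\gamma N}(C\sqrt{j/N})^j$ for an absolute constant $C$, which is less than 1 for small $\gamma$.

Fix such an $A$, and call a set *small* if it has at most $\gamma N$ elements.

As $v$ ranges over $\{0,1\}^{16N}$, the vector $A^\top v$ takes at most $\binom{81N}{N}\le(81e)^N$ values. Some value is therefore taken on a set $V$ with

$$|V|\ge(2^{16}/81e)^N>(16e)^N\ge\sum_{j<N}\binom{16N}j.$$

By the Sauer–Shelah lemma (Sauer 1972), a set of this size realizes all $2^N$ patterns on some $N$ coordinates. We may assume that these are the first $N$. Taking differences of elements of $V$ as rows, we obtain an $N\times16N$ matrix $K$ with entries in $\{0,\pm1\}$ such that

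$$K=[\,I\mid K'\,],\qquad KA=0.\tag{4.3}$$

*Step 2: Local measures.* Fix $b\in(0,1)^{16N}$, and identify $(\mathbb R/\mathbb Z)^N$ with $[0,1)^N$. For $a\in[0,1)^N$, put $U(a)=Aa+b$.

Let $J$ be a small set of rows. Choose a column in $\partial J$, remove its row, and repeat. By (4.2), this produces $|J|$ *pivot* columns on which the submatrix $A_J$ is triangular with unit diagonal.

Choose the nonpivot coordinates of $a$ independently and uniformly. The conditions $U_j(a)\in\mathbb Z$ for $j\in J$ then determine the pivot coordinates. The resulting law $\pi_J$ is a translate of the Haar measure of the group $\{a: A_Ja=0\bmod1\}$. Thus, for $\lambda\in\mathbb Z^N$,

$$\int\mathbf e(\lambda\cdot a)\,d\pi_J=\begin{cases}\mathbf e(-\kappa\cdot b)&\text{if }\lambda=A^\top\kappa\text{ for an integer vector }\kappa\text{ supported in }J,\\0&\text{otherwise.}\end{cases}\tag{4.4}$$

Let $S$ be a small set of columns, and consider the small sets $J$ with $\partial J\subseteq S$. Each has at most $|S|/2$ elements. Since $\partial(J\cup J')\subseteq\partial J\cup\partial J'$, this family is closed under unions. It therefore has a largest member $J(S)$, with $|J(S)|\le|S|/2$. The set $J(S)$ increases with $S$ and contains every row supported in $S$.

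For every integer vector $\kappa$ we have

$$\partial(\operatorname{supp}\kappa)\subseteq\operatorname{supp}A^\top\kappa.\tag{4.5}$$

So if $\kappa$ has small support and $A^\top\kappa$ is supported in $S$, then $\kappa$ is supported in $J(S)$. By (4.4), all the measures $\pi_J$ with $J\supseteq J(S)$ small have the same marginal on $S$.

For a bounded Borel function $f$ of the coordinates in $S$, let $\langle f\rangle$ be its integral against this marginal. The value does not depend on the choice of $S$, as one sees by comparing with the smallest set of coordinates on which $f$ depends.

*Step 3: Positivity.* We claim that the matrix $(\langle f_k\bar f_l\rangle)_{k,l}$ is positive semidefinite whenever each $f_k$ depends on at most $\gamma N/2$ coordinates.

First consider characters $\mathbf e(\lambda\cdot a)$ with $|\operatorname{supp}\lambda|\le\gamma N/2$. Write $\lambda\sim\lambda'$ if $\lambda-\lambda'=A^\top\kappa$ for an integer vector $\kappa$ of small support. By (4.2) and (4.5), this support has at most $\gamma N/2$ elements. So the sum or difference of two such vectors still has small support. It follows that $\kappa$ is unique and that $\sim$ is an equivalence relation.

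In each class, fix a representative $\lambda_0$ and write $\lambda-\lambda_0=A^\top\kappa_\lambda$. By (4.4), the entry indexed by $(\lambda,\lambda')$ equals

$$\mathbf e(-\kappa_\lambda\cdot b)\,\overline{\mathbf e(-\kappa_{\lambda'}\cdot b)}$$

if $\lambda\sim\lambda'$, and 0 otherwise. The matrix is thus a direct sum of positive semidefinite blocks of rank one.

This proves the claim for trigonometric polynomials. In general, approximate each $f_k$ by trigonometric polynomials in its own variables, in $L^2$ of the corresponding marginal. The entries converge, by consistency of the marginals and the Cauchy–Schwarz inequality.

*Step 4: Binary variables.* For $1\le j\le16N$ and $1\le l\le5$, let $u_{jl}(a)$ be the indicator of $U_j(a)\ge l$. It depends on at most five coordinates.

For a monomial $p$ of degree at most $\gamma N/5$ in these $80N$ variables, set $L_b(p)=\langle p(u(a))\rangle$, and extend linearly. This is a moment functional, and it is nonnegative on squares by Step 3.

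Put $\hat u_j=\sum_lu_{jl}$. Since $0<U_j<6$, we have $\hat u_j=U_j$ almost surely under $\pi_J$ whenever $j\in J$. Hence, for a monomial $p$ with $\deg p+1\le\gamma N/5$,

$$L_b(p\,\hat u_j)=\sum_kA_{jk}\langle p(u(a))\,a_k\rangle+b_jL_b(p).$$

Multiplying by $K$ and using (4.3) gives

$$L_b(p\,K\hat u)=L_b(p)\,Kb.\tag{4.6}$$

*Step 5: Dependence on $b$.* Let $p$ be a monomial of degree $r\le\gamma N/5$. Let $S$ be the union of the supports of the rows that occur in $p$. Put $J=J(S)$, and let $S'$ be the union of the supports of the rows in $J$. Then $J$ contains the rows that occur in $p$, and

$$|S'|\le5|J|\le5|S|/2\le13r.$$

So $L_b(p)$ is a sum of probabilities $\pi_J(U_J=c)$, over a set of vectors $c\in\{1,\dots,5\}^J$ that does not depend on $b$.

Consider the polytope

$$\{a\in[0,1]^{S'}:A_Ja=c-b_J\}.\tag{4.7}$$

A basic solution is obtained by choosing a column basis of $A_J$ and fixing the other coordinates at 0 or 1. Each basic coordinate is a nonconstant affine function of $b$, so the condition that it equals 0, or equals 1, defines a hyperplane. Over all small $J$ and all these choices, there are $2^{O(N)}$ such hyperplanes.

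A uniform point of $[1/4,3/4]^{16N}$ lies within sup-distance $\epsilon$ of a given hyperplane with probability at most $64N\epsilon$. So, for a large constant $C_0\ge5/\gamma$, this cube contains a point $b^*$ such that the box of radius $C_0^{-N}$ around $b^*$ meets none of the hyperplanes.

On this box, the same basic solutions remain feasible, and all are nondegenerate. Each polytope (4.7) is therefore either always empty, or simple of dimension $|S'|-|J|$, with a fixed face lattice and with vertices affine in $b$.

The probability $\pi_J(U_J=c)$ is the volume of (4.7), measured in the nonpivot coordinates. Summing determinants over the barycentric subdivision, whose simplices keep their orientations, shows that this volume is a polynomial in $b$ of degree at most $|S'|\le13r$.

*Step 6: Two copies.* Take two sets $u,u'$ of these binary variables, and define

$$\Theta(u,u')=K\hat u-K\hat u',\qquad b=b^*+(\theta-\theta^0,0),\qquad b'=b^*-(\theta^0,0).$$

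Both $b$ and $b'$ lie in $(0,1)^{16N}$. Let $\mathcal E_\theta=L_b\otimes L_{b'}$.

Its moment matrix is a principal submatrix of a Kronecker product of positive semidefinite matrices, which gives (i). By (4.3), $Kb-Kb'=\theta$, so (4.6) gives (ii). Since $b'$ does not depend on $\theta$, Step 5 gives (iii). □

**4.4. The programs.** Take $w$ blocks $v^1,\dots,v^w\in\{0,1\}^\nu$. With $Y$ as in Lemma 4.3, put

$$Y_0=1,\qquad Y_j=Y(v^j)\quad(1\le j\le w),\qquad Y_{w+1}=-1.$$

Introduce real variables $P_0,\dots,P_w,Q_0,\dots,Q_w$, and impose the $2w+1$ *main inequalities*

$$Q_j\ge P_0\quad(0\le j\le w),\qquad P_j\ge P_0\quad(1\le j\le w).\tag{4.8}$$

We now add linear constraints that force $P_0$ to be a small positive number and that imply

$$Y_jQ_j=P_jY_{j+1}\qquad(0\le j\le w).\tag{4.9}$$

*Multiplication.* Let $c_1,\dots,c_\lambda$ be the chain of Lemma 4.3. For each $Z\in\{P_0,\dots,P_w,Q_0,\dots,Q_w\}$, introduce real variables $Z^{(1)}=Z,Z^{(2)},\dots,Z^{(\lambda)}$, linked by the same additions and subtractions as the chain. These equations imply $Z^{(a)}=c_aZ$.

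For each such $Z$ and each binary variable $v$ in the blocks, let $c_a$ be the coefficient of $v$ in $Y$. Introduce a real variable $W=W_{Z,v}$, with the usual linearization constraints (Glover 1975)

$$-v\le W\le v,\qquad-(1-v)\le Z^{(a)}-W\le1-v.\tag{4.10}$$

Add the $W_{Z,v}$ over block $j$ one at a time, with a new real variable and an equation for each partial sum. Denote the total by $[ZY_j]$. Put $[ZY_0]=Z$ and $[ZY_{w+1}]=-Z$, and impose

$$[Q_jY_j]=[P_jY_{j+1}]\qquad(0\le j\le w).\tag{4.11}$$

Let $N_1$ be the number of real variables introduced so far. Then $d\le\nu\le N_1=O(d)$.

*Scaling.* Fix an integer $B\ge64C_0^2$. Add real variables $E_1,\dots,E_{N_1}$ with

$$BE_1=1,\qquad BE_{a+1}=E_a\quad(1\le a<N_1),\qquad P_0=E_{N_1}.\tag{4.12}$$

These equations imply $P_0=\eta:=B^{-N_1}$.

*Elimination of the real variables.* Apply Proposition 4.4 with $N=2N_1$. Replace the real variables by the linear forms $\Theta_1(u),\dots,\Theta_N(u)$ in new binary variables $u$, and add the bounds. Call the resulting system $\mathcal S$.

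The system $\mathcal S$ has $O(d)$ binary variables and $O(d)$ constraints. Each constraint involved at most three real variables, so the coefficients of $\mathcal S$ are integers of absolute value at most $B+1$.

Let $\mathcal S'$ be obtained from $\mathcal S$ by replacing the main inequality $Q_0\ge P_0$ with $Y_1\ge1$.

**4.5. LP relaxations.** We show that $-1\in\mathcal C_{w+2}$ for $\mathcal S$, and that $-1\in\mathcal C_{w+1}$ for $\mathcal S'$.

Monomials are products of bound factors. So if $h=0$ is a linear combination of the equations of the system, then $\pm ph\in\mathcal C_\delta$ whenever $\deg p\le\delta-1$. For the constraints (4.10), we have

$$\pm(W-vZ^{(a)})\equiv(1-v)(v\pm W)+v\big(1-v\mp(Z^{(a)}-W)\big)\in\mathcal C_2.$$

Combining these facts with (4.11) gives

$$\pm p\,(Y_jQ_j-P_jY_{j+1})\in\mathcal C_\delta\qquad\text{whenever }\deg p\le\delta-2.\tag{4.13}$$

For $k\in\{0,1\}$, consider the telescoping identity

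$$H_k:=Y_kQ_k\cdots Q_w+P_k\cdots P_w=\sum_{j=k}^wP_k\cdots P_{j-1}\,(Y_jQ_j-P_jY_{j+1})\,Q_{j+1}\cdots Q_w.$$

The multipliers on the right have degree $w-k$. By (4.13), $-H_k\in\mathcal C_{w+2-k}$.

Take $k=0$ for $\mathcal S$ and $k=1$ for $\mathcal S'$. By the main inequalities and (4.12), each factor in the definition of $H_k$ is a positive constant plus a nonnegative combination of constraints. Expanding gives $H_k-c\in\mathcal C_{w+1}$ for some constant $c>0$. Adding $-H_k$ gives $-c\in\mathcal C_{w+2-k}$, as required.

In both cases, every product used contains at most $w+1$ factors other than bound factors.

**4.6. SDP relaxations.** Put $r=2i+w$, and assume that

$$r\le N/C_0,\qquad39\,C_w\,r\le d.\tag{4.14}$$

We show that $\mathbb Q_i^w$ is feasible for both systems.

Suppose that it is not. Lemma 2.1 gives an identity (2.2). A bound factor equals its square on the cube, so we may absorb the bound factors into the $\sigma_\alpha$. Afterwards, $\deg\sigma_\alpha+|\alpha|\le r$.

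Each remaining constraint has the form $G_k(v,\Theta(u))\ge0$, where $G_k$ is affine and $v=(v^1,\dots,v^w)$. Let $\theta^0$ assign the value $B^{-a}$ to $E_a$, and 0 to the other real variables. Fix a binary $v$ and apply $\mathcal E_\theta$ in the variables $u$. By Proposition 4.4,

$$-1=\sum_{|\alpha|\le w}s_\alpha(v,\theta)\,G^\alpha(v,\theta),\qquad s_\alpha(v,\theta):=\mathcal E_\theta(\sigma_\alpha(v,\cdot))\ge0,\tag{4.15}$$

whenever $\|\theta-\theta^0\|_\infty\le C_0^{-N}$. Moreover, $s_\alpha$ is a polynomial in $(v,\theta)$, with $\deg s_\alpha+|\alpha|\le13r$.

For $t\in\Gamma^{2w}$, draw the blocks independently, with $v^j$ distributed according to $\mu_{t_{2j-1}}$. Thus $Y_j=t_{2j-1}$. Define $\theta=\theta(t,v)$ by

$$E_a=B^{-a},\qquad P_0=\eta,\qquad Q_j=\eta\,\ell_{2j}(t)\quad(j\ge0),\qquad P_j=\eta\,\ell_{2j-1}(t)\quad(j\ge1),$$

and give the other real variables their intended values: $Z^{(a)}=c_aZ$, $W=vZ^{(a)}$, and the corresponding partial sums.

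Every coordinate of $\theta(t,v)$ is a polynomial of degree at most 3 in $(t,v)$. Also,

$$\|\theta(t,v)-\theta^0\|_\infty\le\nu\,2^{d+2}\,4^d\,\eta\le(64/B)^{N_1}\le C_0^{-N}.$$

So (4.15) applies.

These values satisfy (4.9), and hence all the equations of the system. They also satisfy (4.10). The slacks of the main inequalities are the numbers $\ell_j(t)-1$ for $0\le j\le2w$, each multiplied by a positive constant.

Group the terms of (4.15) according to the set $J$ of main inequalities that occur with odd exponent, and average over $v$. This gives

$$-1=\sum_{|J|\le w}\tau_J(t)\prod_{j\in J}(\ell_j(t)-1),\qquad t\in\Gamma^{2w}.\tag{4.16}$$

Here $\tau_J(t)$ is the mean of a polynomial in $(t,v)$ of degree at most $39r$ that is nonnegative at every point drawn. Apply Lemma 4.3(i) to each block. It shows that $\tau_J$ agrees on $\Gamma^{2w}$ with a polynomial of degree at most $39r$. In view of (4.14), the identity (4.16) contradicts Lemma 4.2.

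PROOF OF THEOREM 4.1. Condition (4.14) holds for all $i$ up to a positive multiple of $d$. It remains to reduce the coefficients.

Add $B+1$ copies of each variable, tied to it by equations, and $B+1$ variables constrained to equal 1. Using them, rewrite each constraint, other than $Y_1\ge1$, with coefficients in $\{0,\pm1\}$.

Every old constraint is a nonnegative combination of new ones, so the LP certificates of §4.5 persist. Replacing the added variables by the original variables or by 1 turns every new constraint into an old one or a nonnegative constant. So the SDP relaxations remain feasible.

Choose $d=\lfloor cn\rfloor$ for a small $c>0$ depending on $w$, and add unused variables until there are $n-1$ in all. Lemma 2.2 now gives (a) from $\mathcal S'$ and (b) from $\mathcal S$. □

An identity (2.2), with no restriction on the degree, is a *Positivstellensatz refutation of product width $w$*. Width 1 gives the sum-of-squares refutations. The size of a refutation is its total number of monomials.

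COROLLARY 4.5. *Fix $w\ge1$. For large $n$, there is an infeasible system of $O(n)$ linear inequalities in $n$ binary variables, with coefficients in $\{0,\pm1\}$, that has a refutation of product width $w+1$, bounded degree and polynomial size. Every refutation of this system of product width $w$ has degree $\Omega(n)$ and size $2^{\Omega(n)}$.*

PROOF. Use $\mathcal S$ after the reduction of coefficients. Replacing the bound factors by their squares in the certificate of §4.5 gives the refutation of width $w+1$. The degree bound for width $w$ was proved in §4.6.

Atserias and Hakoniemi (2019) prove the following trade-off. If a system of constraints of degree $k$ in $n$ binary variables has a refutation of product width $w$ and size $s$, then it has one of product width $w$ and degree $O(\sqrt{n\log s}+kw)$. With $k=1$, this gives $\log s=\Omega(n)$. □

**5. Conclusion.** The dominance of the SDP hierarchy over LP hierarchies for 0-1 programs depends on omitting products of general constraints. Once these are allowed, an LP of polynomial size can be exact on programs for which the SDP hierarchy makes no progress up to linear order. Adding products of any fixed number of constraints to the SDP relaxations does not remove the phenomenon.

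The programs of Theorem 4.1 are obtained by probabilistic and counting arguments, and their LP certificates have exponentially large weights. The explicit system of §3 has a certificate with unit weights, but our lower bound for it is smaller. We do not know whether linear order can be necessary when both the data and the weights of an LP certificate of fixed order are polynomially bounded.
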